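\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LT}{\widetilde{\mathcal{L}}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\jx}{\langle x\rangle}

\title{Smooth Free Boundaries in an Infinite-dimensional Stochastic Singular Control Problem Via Dynkin Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the singular control of a scalar process whose dynamics and holding cost depend on the solution of a stochastic evolution equation in a Hilbert space. The linear part of this equation is diagonal and nonpositive and may be unbounded, and its noise may be arbitrarily degenerate. We assume that the controlled coordinate has a Brownian noise of its own, that the holding cost is uniformly convex in this coordinate, and that the data satisfy derivative bounds in the negative norms of the linear part. We prove that the two free boundaries of the associated Dynkin game are Fr\'echet $C^{k-1,1}$ graphs ($k\ge3$) when the discount rate exceeds an explicit number $\alpha_k$. For linear equations with additive noise, such as the stochastic heat equation, they are $C^\infty$ for every positive discount rate. The value function of the control problem is then a classical solution of its Hamilton--Jacobi--Bellman equation, and reflection at the two graphs is the only optimal policy. The main step is a set of free boundary estimates that do not depend on the dimension.
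\end{abstract}

\section{Introduction and Problem Formulation}

An optimal singular control is expected to reflect the state at a free boundary, and the regularity of this boundary is usually the hardest part of the problem. One approach passes through the derivative of the value function. Karatzas and Shreve \cite{KS} identified this derivative with the value of a stopping problem. For two-sided controls in one dimension, Taksar \cite{T} and Fukushima and Taksar \cite{FT} identified it with the value of a Dynkin game. Yang \cite{Y} carried the method to a nondegenerate diffusion in $\RR^n$ with one controlled coordinate and $n-1$ uncontrolled factors. His results assume that the free boundaries are smooth, and he left open when this is so.

In finite dimensions there are several results in this direction. Soner and Shreve \cite{SS} obtained a smooth free boundary for a Brownian motion controlled in one direction. De Angelis and Stabile \cite{DS} gave conditions for Lipschitz stopping boundaries, and Dianetti and Ferrari \cite{DF} constructed optimal reflections without using any regularity of the boundary. Recent results for nondegenerate models are due to Chen and Qian \cite{CQ} and to Jeon, Kim, Park and Reppen \cite{JKPR}. For obstacle problems of Kolmogorov type, see \cite{N,JKO}.

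When the factor is a field, such as a temperature profile, the state space is infinite-dimensional. Here Federico, Ferrari, Riedel and R\"ockner \cite{FFRR} proved second order smooth fit in the direction of control, and Bolli and Ferrari \cite{BF} proved continuous differentiability of the value of a stopping problem. We know of no published theorem giving smoothness of the free boundary in this setting. The usual tools, namely compactness of blow-ups, boundary Harnack inequalities and Schauder estimates, have constants that depend on the dimension and on the ellipticity.

This paper proves such a theorem. Let $\HH$ be a Hilbert space with orthonormal basis $(e_i)$, and let $\Lambda e_i=\lambda_ie_i$ with arbitrary $\lambda_i\ge0$. We write $z=(x,y)\in\HH\times\RR$ and $e=(0,1)$. The state $Z=(X,Y)$ starts at $Z_{0-}=z$ and follows
\begin{equation}\label{state}
\begin{aligned}
dX_t&=(-\Lambda X_t+\bar\mu(X_t))dt+\sum_{l\ge1}\bar\sigma_l(X_t)dB^l_t,\\
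dY_t&=\mu^y(X_t)dt+\sum_{l\ge1}\sigma^y_l(X_t)dB^l_t+\varsigma\,dB^0_t+dA^{(1)}_t-dA^{(2)}_t .
\end{aligned}
\end{equation}
The $B^l$ are independent Brownian motions, and the first equation is understood in the mild sense \cite{DZ}. We put $\mu=(\bar\mu,\mu^y)$, $\sigma_l=(\bar\sigma_l,\sigma_l^y)$ and $\sigma_0=\varsigma e$. As in \cite{Y}, the coefficients do not depend on $y$.

An admissible policy $\mathcal S=(A^{(1)},A^{(2)})$ is a pair of adapted, right continuous, nondecreasing processes with $A^{(i)}_{0-}=0$ and $\EE\int_{[0,\infty)}e^{-\alpha t}dA_t^{(i)}<\infty$. One minimizes
\[
k_{\mathcal S}(z)=\EE\int_0^\infty e^{-\alpha t}h(Z_t)dt+\EE\int_{[0,\infty)}e^{-\alpha t}\big(f_1dA^{(1)}_t+f_2dA^{(2)}_t\big).
\]
Let $H=h_y$. The associated Dynkin game is played on the uncontrolled process and has the payoff
\begin{equation}\label{game}
J_z(\tau_1,\tau_2)=\EE\Big(\int_0^{\tau_1\wedge\tau_2}e^{-\alpha t}H(Z_t)dt-f_1e^{-\alpha\tau_1}I_{\tau_1\le\tau_2}+f_2e^{-\alpha\tau_2}I_{\tau_2<\tau_1}\Big),
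\end{equation}
which is maximized over $\tau_1$ and minimized over $\tau_2$.

For integers $m\ge0$ define the negative norms
\[
|x|_m^2=\sum_i(1+\lambda_i)^{-2m}x_i^2,\qquad |z|_m^2=|x|_m^2+y^2,
\]
and put $|\cdot|=|\cdot|_0$ and $\jx=(1+|x|^2)^{1/2}$. For a multilinear map $T$, let $\|T\|_m$ be the supremum of $|T[\xi_1,\dots,\xi_j]|$ over $|\xi_i|_m\le1$.

\begin{assumption}\label{A}
The constants $\alpha,\varsigma,f_1,f_2$ are positive, the maps $\mu,\sigma_l,h$ are $C^\infty$, and the following hold for all $j,m\ge0$.
\begin{enumerate}
\item $\bar\mu$ and $\|D^{j+1}\mu\|_m$ are bounded, and $\sum_l\sup_x\|D^j\sigma_l\|_m^2<\infty$.
\item $h\ge0$, and $\|D^jh\|_m$ has at most polynomial growth.
\item $\|D^{j+1}H\|_m$ is bounded, and $\inf H_y>0$.
\end{enumerate}
\end{assumption}

If $\Lambda$ is bounded, all these norms are equivalent, and the conditions are ordinary bounds on Fr\'echet derivatives. Put $\omega=\sup\|D\bar\mu\|_0$, $s_j^2=\sup\sum_l\|D^j\bar\sigma_l\|_0^2$ and
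\[
\alpha_k=k\omega+\binom k2(s_1^2+s_0s_2).
\]
Our main result consists of Theorems \ref{main} and \ref{veri}. Under Assumption \ref{A}, if $k\ge3$ and $\alpha>\alpha_k$, the continuation region is $\{a(x)<y<b(x)\}$ with $a,b$ of class $C^{k-1,1}$ on bounded sets. The value function is $C^{2,1}$ on bounded sets, and the unique optimal policy is reflection at $a$ and $b$. If $\bar\mu$ and the $\bar\sigma_l$ are constant, then every $\alpha_k$ is zero and $a,b\in C^\infty(\HH)$. We use no symmetry, ellipticity or bracket condition on the factor.

As an application, let $X$ solve the heat equation on a bounded smooth domain, with Dirichlet conditions and space-time white noise. Take for $\HH$ a negative Sobolev space in which the noise has trace class covariance. A manager steers a noisy supply $Y$ toward the demand $\int\phi X$, where $\phi$ is a test function, at the cost $h=(y-\int\phi x)^2$. Then both optimal thresholds are $C^\infty$ functions of the whole temperature field, for every $\alpha>0$.

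Several of our devices are classical. The comparison of other derivatives with the monotone one goes back to the dam problem and to singular control \cite{Alt,SS}. The use of almost convexity of the contact set comes from Caffarelli \cite{C}, and treating the direction of differentiation as a state variable comes from Krylov \cite{K}. Integrating the value of the game is the method of \cite{T,FT,Y}. What we add is an argument that bounds the curvature of the boundary, and then each higher derivative, by half of itself plus known terms, using only the maximum principle.

Section \ref{s2} introduces a sequence of finite-dimensional variational inequalities. Section \ref{s3} estimates their free boundaries uniformly in the dimension. Section \ref{s4} passes to the limit and solves the game and the control problem. The appendix shows that neither the condition on $\alpha$ nor the noise $\varsigma$ can be dropped.

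\section{A Sequence of Variational Inequality Problems}\label{s2}

In Sections \ref{s2}--\ref{s4} we impose Assumption \ref{A} and fix $k\ge3$ with $\alpha>\alpha_k$. By adding unused coordinates we may take $\dim\HH=\infty$.

Let $\varepsilon_N=N^{-1}(1+\max_{i\le N}\lambda_i)^{-N^2-1}$. Choose a smooth periodic function $\theta_N$ such that
\[
\theta_N(s)=s\ \ (|s|\le N),\qquad -\varepsilon_N\le\theta_N'\le1,\qquad |\theta_N^{(j)}|\le\varepsilon_N\ \ (2\le j\le N).
\]
It is obtained by dilating a periodic function that equals $s$ near zero and has the middle property. For $x\in\RR^N$ put $\pi(x)=\sum_{i\le N}\theta_N(x_i)e_i$. Then $D\pi$ is a contraction in each norm $|\cdot|_m$, and $-\Lambda D\pi$ is diagonal with entries at most $1/N$. Also $\|D^j\pi\|_m$ and $\|\Lambda D^j\pi\|_m$ are at most $1/N$ for $2\le j\le N$ and $m\le N$.

Let $\Pi_N$ be the projection onto $\RR^N\times\RR$. The $N$th problem has the holding cost $h(\pi(x),y)$ and the drift $\nu=-\Lambda\pi+\Pi_N\mu\circ\pi$. Its diffusion vectors are the $\Pi_N\sigma_l\circ\pi$, together with $e_1/N,\dots,e_N/N$. Until Section \ref{s4} we suppress $N$ and denote these data again by $h,H,\sigma_l$. The generator
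\begin{equation}\label{gen}
\LL F=\tfrac12\sum_lD^2F[\sigma_l,\sigma_l]+DF[\nu]
\end{equation}
is uniformly elliptic for each $N$, is periodic in $x$, and commutes with $\partial_y$. For linear forms $p,p'$ put $\QQ(p,p')=\frac12\sum_lp[\sigma_l]p'[\sigma_l]$. Then $\QQ(p,p)\ge\kappa\,p[e]^2$, where $\kappa=\varsigma^2/2$.

The letter $C$ denotes constants that may depend on $m$ and on the order of a derivative, but never on $N$. The bounds on $h,H,\sigma_l$ in Assumption \ref{A} hold uniformly in $N$, and
\begin{equation}\label{nu}
\begin{gathered}
|\nu(x)|_1\le C\jx,\qquad |D\nu[\xi]|_{m+1}\le C|\xi|_m,\qquad \|D^j\nu\|_m\le C\ \ (j\ge2),\\
\langle\xi,D\nu[\xi]\rangle_m\le C|\xi|_m^2,\qquad \langle(x,0),\nu(x)\rangle_0\le|x|^2/N+C|x| .
\end{gathered}
\end{equation}
We call a form-valued function $T$, depending on $N$, \emph{tame} if for every $m$ there are $C,p$ independent of $N$ such that $\|T\|_m\le C\jx^p$.

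The next two results are classical. We use them for fixed $N$, and none of their constants enter our estimates.

\begin{proposition}[\cite{F1}, {\cite[Chapter 1]{F2}}]\label{vi}
The game (\ref{game}) for the $N$th problem has a value $V\in C^{1,1}_{\rm loc}$ with $-f_1\le V\le f_2$. Almost everywhere, $(\alpha-\LL)V\le H$ on $\{V>-f_1\}$ and $(\alpha-\LL)V\ge H$ on $\{V<f_2\}$.
\end{proposition}

\begin{proposition}[\cite{C,KN}, {\cite[Chapter 2]{F2}}]\label{ckn}
Let $u\ge0$ be $C^{1,1}$ near $z_0\in\partial\{u>0\}$ and satisfy $(\LL-\alpha)u=g$ in $\{u>0\}$, where $g$ is smooth and $g(z_0)>0$. If $\{u=0\}$ has positive density at $z_0$, then near $z_0$ the free boundary is a $C^\infty$ hypersurface and $u$ is $C^\infty$ up to it.
\end{proposition}

To differentiate the equation we adjoin a direction $\xi\in\RR^{N+1}$. Let $\LT$ be the operator in $(z,\xi)$ of the form (\ref{gen}) with diffusion vectors $(\sigma_l,D\sigma_l[\xi])$ and drift $(\nu,D\nu[\xi])$. It agrees with $\LL$ on functions of $z$. Since $\alpha>0$, the operator $\alpha-\LT$ obeys the weak maximum principle. Write $\xi^j$ for $j$ copies of $\xi$. The Leibniz rule gives
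\begin{equation}\label{leib}
\begin{aligned}
(\alpha-\LT)\big(D^jF[\xi^j]\big)={}&D^j\big((\alpha-\LL)F\big)[\xi^j]\\
&+\binom j2\sum_lD^jF\big[\sigma_l,D^2\sigma_l[\xi^2],\xi^{j-2}\big]+\mathcal R,
\end{aligned}
\end{equation}
where $|\mathcal R|\le C|\xi|_m^j\sum_{1\le i<j}\|D^iF\|_m$. The terms containing $D^{j+1}F$ or $D\nu$ have been absorbed by $\LT$.

\begin{lemma}\label{global}
Let $0\le j\le k$, and let $\Omega$ be open, periodic in $x$ and bounded in $y$ for each $N$. Let $F\in C^\infty(\Omega)\cap C^j(\bar\Omega)$ be periodic in $x$. Suppose that $D^j(\alpha-\LL)F$ and the $D^iF$, $1\le i<j$, are tame in $\Omega$, and that $D^jF$ is tame on $\partial\Omega$. Then $D^jF$ is tame in $\Omega$. If all the hypotheses hold with $p=0$, so does the conclusion. The same is true for a function of $x$ alone on $\RR^N$, with no boundary condition.
\end{lemma}

\begin{proof}
Fix $m$ and an exponent $p$ that serves for all the hypotheses. For small $\varepsilon>0$ put
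\[
|\xi|_*^2=\sum_it_i^2\xi_i^2+\varepsilon^2\xi_y^2,\qquad t_i=\min\{1,\varepsilon^{-1}(1+\lambda_i)^{-m}\}.
\]
This norm is at most $|\xi|$, and it is equivalent to $|\xi|_m$ uniformly in $N$. Split the $x$-part of $\xi$ as $\xi'+\xi''$, where $\xi'$ contains the coordinates with $t_i=1$. Then $|\xi'|\le|\xi|_*$ and $|\xi''|_m\le\varepsilon|\xi|_*$. Hence the $*$-norms of $D\bar\mu$, $D\bar\sigma_l$ and $D^2\bar\sigma_l$ exceed their $\|\cdot\|_0$-norms by at most $3\varepsilon$ times their $\|\cdot\|_m$-norms. The $y$-components of the coefficients carry the factor $\varepsilon$.

Let $\Theta=(\varepsilon^{-2}+|x|^2)^{p/2}|\xi|_*^j$. By these observations, the bound on $-\Lambda D\pi$ and the last inequality in (\ref{nu}),
\[
\LT\Theta+\binom j2\sum_l|\sigma_l|_*\|D^2\sigma_l\|_*\,\Theta\le\big(\alpha_k+O(\varepsilon)+O_\varepsilon(1/N)\big)\Theta\le\alpha'\Theta
\]
with $\alpha'<\alpha$, provided $\varepsilon$ is small and $N$ is then large. The finitely many remaining $N$ are harmless, by periodicity.

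The supremum $M$ of $|D^jF[\xi^j]|/\Theta$ over $\bar\Omega\times\{\xi\ne0\}$ is attained. If it is attained over $\partial\Omega$, then $M\le C$. Otherwise one of the functions $\pm D^jF[\xi^j]-M\Theta$ has an interior maximum equal to zero. The norm of a symmetric multilinear form on a Hilbert space equals its supremum on the diagonal \cite{B}. So (\ref{leib}) at that point gives $\alpha M\le\alpha'M+C$.
\end{proof}

\section{The Dynkin Game and Its Free Boundaries}\label{s3}

Let $E_1=\{V=-f_1\}$, $E_2=\{V=f_2\}$ and $E=\{-f_1<V<f_2\}$, and put
\[
u=V+f_1,\qquad w=V_y,\qquad g=-H-\alpha f_1 .
\]
By (\ref{game}), $V$ is periodic in $x$ and nondecreasing in $y$. It is smooth in $E$, and $DV=0$ on $E_1\cup E_2$. In $E$ we have
\begin{equation}\label{uw}
(\LL-\alpha)u=g,\qquad(\alpha-\LL)w=H_y\ge1/C ,
\end{equation}
and therefore $w>0$. Changing the signs of $y$, $V$ and $H$ exchanges $E_1$ and $E_2$, so we give the proofs for $E_1$ only.

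For $R\ge1$ let $K_R=\{z:\jx\le R\}$, a convex set, and let $\chi_R=(\jx-R)_+^3$. By (\ref{nu}), $\LL\chi_R\le CR$ on $K_{R+1}$. The letter $P$ denotes quantities of the form $CR^p$, with $C,p$ independent of $N$ and $R$. A subscript, as in $P_\delta$, allows both $C$ and $p$ to depend on a further parameter. Each estimate is proved for all $R$, so it can later be used with $R+1$ or $R+2$.

\subsection{Optimal Stopping Regions}

\begin{proposition}\label{lip}
There are tame functions $a<b$ such that $E_1=\{y\le a(x)\}$ and $E_2=\{y\ge b(x)\}$. For every $m$, the functions $V,a,b$ are $C$-Lipschitz in $|\cdot|_m$. In particular, the $|\cdot|_m$-distance from $E_1$ to $E_2$ is at least $1/C$.
\end{proposition}

\begin{proof}
Let $z_0\in K_R$, and consider $\varphi=(f_1+f_2)(|z-z_0|_1^2+\chi_R)$ on the bounded set $\{|z-z_0|_1<1,\ \jx<R+1\}$. There $(\LL-\alpha)\varphi\le P$ and $|g-g(z_0)|\le C$, while $u\le\varphi$ on the boundary. Also $(\LL-\alpha)u\ge g$ a.e.\ on $\{u>0\}$. If $g(z_0)>P+C$, the maximum principle for strong solutions gives $u(z_0)=0$. Together with the symmetric statement, this shows that $|H|\le P$, and hence $|y|\le P$, on $E\cap K_R$. Monotonicity in $y$ now defines $a$ and $b$.

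Lemma \ref{global} with $j=1$ and $p=0$ gives $\|DV\|_m\le C$ for all $m$. Let $|\xi_0|_m\le1$. The set $\bar E\times\{|\xi-\xi_0|_{m+1}\le1\}$ is compact modulo periods. On it we have
\begin{equation}\label{xi}
\LT|\xi-\xi_0|_{m+1}^2\le C,
\end{equation}
as one sees by writing $D\nu[\xi]=D\nu[\xi-\xi_0]+D\nu[\xi_0]$ and using (\ref{nu}). Moreover $(\alpha-\LT)DV[\xi]=DH[\xi]\le C$, and $DV=0$ on $\partial E$. By (\ref{uw}) and the maximum principle,
\[
DV[\xi]\le C\big(|\xi-\xi_0|_{m+1}^2+Cw\big).
\]
Taking $\xi=\xi_0$ gives $\|DV\|_m\le Cw$. Thus $V$ is nondecreasing along every direction $(\eta,C|\eta|_m)$, and so $a$ and $b$ are $C$-Lipschitz.
\end{proof}

Let $\Gamma$ be the graph of $a$, and put $d(z)=y-a(x)$.

\begin{proposition}\label{qual}
For each $N$, the functions $a,b$ are $C^\infty$, $V\in C^\infty(\bar E)$, and $g>0$ on $\Gamma$.
\end{proposition}

\begin{proof}
Proposition \ref{vi} gives $g\ge0$ on $E_1$. Suppose that $g(z_0)=0$ at some $z_0\in\Gamma$. Then $(\LL-\alpha)u=O(|z-z_0|)$ near $z_0$, so Harnack's inequality gives $u=O(|z-z_0|^3)$. On the other hand, near $z_0$ the smooth domain $\{g<0\}$ lies in $E$, and $e$ points strictly into it. Hopf's lemma gives $\liminf_{t\downarrow0}w(z_0+te)/t>0$, a contradiction. So $g>0$ on $\Gamma$. Since $E_1$ is a Lipschitz subgraph, Proposition \ref{ckn} applies.
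\end{proof}

From now on, derivatives on $\Gamma$ are taken from the side of $E$. Put $c_i(x)=\partial_y^iu(x,a(x))$ and $q=\QQ(Dd,Dd)$. Since $Dd[e]=1$, we have $\kappa\le q\le C$. As $u$ and $Du$ vanish on $\Gamma$,
\begin{equation}\label{hess}
D^2u[\xi^2]=c_2\,(Dd[\xi])^2,\qquad c_2=w_y=g/q>0\qquad\mbox{on }\Gamma .
\end{equation}
So $D^2V$ is tame on $\partial E$, and by Lemma \ref{global} it is tame on $\bar E$. In particular $w$ is $P$-Lipschitz on $K_R$ in each norm $|\cdot|_m$.

\subsection{Curvature of the Free Boundaries}

Fix $m\ge1$. Choose $r_0\in(0,1]$, independent of $N$, smaller than the $|\cdot|_m$-distance from $E_1$ to $E_2$. Given $z_0=(x_0,a(x_0))\in K_R$ and $|\eta|_m=1$, put
\[
\ell(z)=Dd(z_0)[z-z_0],\qquad \xi_0=(\eta,Da(x_0)[\eta]),\qquad\rho^2=|z-z_0|_m^2+|\xi-\xi_0|_{m+1}^2 .
\]
Then $|\xi_0|_m\le C$ and $Dd(z_0)[\xi_0]=0$. For $r\le r_0$ let
\[
O_r=\{(z,\xi):z\in E,\ \jx<R+1,\ \rho<r\}.
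\]
We shall repeatedly meet smooth functions $G$ that satisfy, on $\bar O_r$ and for some number $L>0$,
\begin{equation}\label{G}
(\alpha-\LT)G\le L,\qquad G\le Lr^2,\qquad G\le L\rho^2\ \mbox{ when }z\in\Gamma .
\end{equation}

\begin{lemma}\label{comp}
If (\ref{G}) holds, then $G\le L(\rho^2+\chi_R+Pw)$ on $\bar O_r$.
\end{lemma}

\begin{proof}
By (\ref{nu}) and (\ref{xi}), $\LT(\rho^2+\chi_R)\le P$. So (\ref{uw}) gives $(\alpha-\LT)(\rho^2+\chi_R+Pw)\ge1$ for a larger $P$. At the points of $\partial O_r$ with $z\notin\Gamma$ we have $\rho^2+\chi_R\ge r^2$. The maximum principle completes the proof.
\end{proof}

\begin{proposition}\label{semi}
On $K_R$ we have $D^2a[\eta^2]\le P|\eta|_m^2$ and $c_2\ge1/P$. Moreover $w\ge d/P$ at the points of $K_R$ where $0\le d\le1/P$.
\end{proposition}

\begin{proof}
Differentiating $w(x,a(x))=0$ twice gives
\begin{equation}\label{curv}
\partial_yD^2u(z_0)[\xi_0^2]=D^2w(z_0)[\xi_0^2]=-c_2(x_0)D^2a(x_0)[\eta^2].
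\end{equation}
By (\ref{leib}) and (\ref{hess}), the function $G=-D^2u[\xi^2]$ satisfies (\ref{G}) with $r=r_0$ and $L=P$, and it vanishes at $(z_0,\xi_0)$. Lemma \ref{comp}, applied along $(z_0+te,\xi_0)$, gives $G_y(z_0,\xi_0)\le Pc_2(x_0)$. This is the first assertion. Consequently there is $S\ge1$ of the form $P$ such that
\begin{equation}\label{ball}
d(z)\ge Dd(z_1)[z-z_1]-S|z-z_1|_m^2,\qquad z\in K_{R+2},\quad z_1\in\Gamma\cap K_{R+2}.
\end{equation}

Let $\varphi=\ell-S|z-z_0|_m^2-\chi_R$. After enlarging $S$, the set $\{\varphi>0\}$ lies in $K_{R+1}$ and within distance $r_0$ of $z_0$. By (\ref{ball}) it lies in $E$. On this set $(\alpha-\LL)\varphi\le P$, so (\ref{uw}) gives $w\ge\varphi/P$. Evaluation at $z_0+te$ proves the other two assertions.
\end{proof}

The next lemma shows that the normal to $\Gamma$, measured in the directions of the noise, cannot turn quickly.

\begin{lemma}\label{wedge}
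Let $0<\varepsilon<1$, $z_1,z_2\in\Gamma\cap K_R$ and $p_i=Dd(z_i)$. If $\QQ(p_1-p_2,p_1-p_2)\ge\varepsilon^2$, with $\QQ$ evaluated at $z_1$, then $|z_1-z_2|_m\ge1/P_\varepsilon$.
\end{lemma}

\begin{proof}
Put $t=|z_1-z_2|_m$. We may assume that $t$ is below any given bound of the form $1/P_\varepsilon$. For a suitable constant $C_1$, (\ref{ball}) shows that the functions
\[
\psi_i=p_i[z-z_1]-(2S+1)|z-z_1|_m^2-C_1t,\qquad i=1,2,
\]
satisfy
\begin{equation}\label{psi}
d\ge\max(\psi_1,\psi_2)+|z-z_1|_m^2\qquad\mbox{on }K_{R+1}.
\end{equation}

\emph{Step 1.} Let $\mathsf G$ be the $2\times2$ matrix $(\QQ(p_i,p_j))$ at $z_1$. The $\QQ$-seminorm of $v_1p_1+v_2p_2$ is at least $\sqrt\kappa|v_1+v_2|$, and also at least $\varepsilon|v_1|-C|v_1+v_2|$. So the eigenvalues of $\mathsf G$ lie in $[1/C_\varepsilon,C]$.

Put $\zeta=\mathsf G^{-1/2}(\psi_1,\psi_2)^T$. Then $\psi_i=n_i\cdot\zeta$, where $n_1,n_2$ are the columns of $\mathsf G^{1/2}$, and the angle between them is at least $1/C_\varepsilon$. Measure $\arg\zeta$ from their bisector. There is $\gamma\in(1/2,1)$, depending on $\varepsilon$ but not on $R$ or $N$, such that $\max_in_i\cdot\zeta>0$ in the sector $\Sigma=\{\zeta\ne0:|\arg\zeta|<\pi/(2\gamma)\}$.

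\emph{Step 2.} Fix $\beta\in(1,1/\gamma)$. The function $v=|\zeta|^\gamma\cos(\gamma\arg\zeta)$ is positive and harmonic in $\Sigma$, and it vanishes on $\partial\Sigma$. For $\Psi=v^\beta$ we have
\[
\Delta\Psi=\beta(\beta-1)\gamma^2v^{\beta-2}|\zeta|^{2\gamma-2},\qquad
|D^2\Psi|+\frac{|D\Psi|}{|\zeta|}+\frac{\Psi}{|\zeta|^2}\le C_\varepsilon\Delta\Psi .
\]
For $t\le r\le r_0$ let $\Omega=\{|z-z_1|_m<r,\ \jx<R+1,\ \zeta(z)\in\Sigma\}$. By (\ref{psi}), $\Omega\subset E$. In $\Omega$,
\[
|\QQ(D\zeta_i,D\zeta_j)-\delta_{ij}|\le P_\varepsilon r,\qquad|\LL\zeta|\le P_\varepsilon,\qquad|\zeta|\le P_\varepsilon r .
\]
The chain rule gives $(\LL-\alpha)(\Psi\circ\zeta)\ge(1-P_\varepsilon r)\Delta\Psi(\zeta)$. This is nonnegative once $r$ is a sufficiently small number of the form $1/P_\varepsilon$.

\emph{Step 3.} By (\ref{uw}), $(\alpha-\LL)(w+\chi_R/P)\ge0$ for a suitable $P$. Each point of $\partial\Omega$ is of one of three kinds. Either $\Psi(\zeta)=0$, or $\chi_R=1$, or $|z-z_1|_m=r$. In the last case $r^2\le d\le Cr$ by (\ref{psi}), so $w\ge1/P_\varepsilon$ by Proposition \ref{semi}, provided $r$ was chosen small enough. The maximum principle therefore yields
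\[
\Psi\circ\zeta\le P_\varepsilon(w+\chi_R)\qquad\mbox{in }\Omega .
\]
At $z=z_1+(C_1+2)te$ we have $\psi_1=\psi_2\ge t$. Hence $|\arg\zeta|<\pi/2$ and $\Psi(\zeta)\ge t^{\beta\gamma}/C_\varepsilon$. At the same point $\chi_R=0$ and $w\le Pt$. Thus $t^{1-\beta\gamma}\ge1/P_\varepsilon$. The exponent $1-\beta\gamma$ is positive and independent of $R$, so the lemma follows.
\end{proof}

\begin{corollary}\label{slope}
Let $0<\delta\le1/2$, $z_0\in\Gamma\cap K_R$ and $\tilde c=(1-\delta)c_2(x_0)$. If $z\in\bar E\cap K_{R+1}$ and $|z-z_0|_m\le1/P_\delta$, then
\[
c_2(x)\le2c_2(x_0),\qquad w_y(z)\ge\tilde c-P_\delta|z-z_0|_m,\qquad w(z)\ge\tilde c\,d(z)-P_\delta|z-z_0|_m^2 .
\]
\end{corollary}

\begin{proof}
On $\Gamma\cap K_{R+2}$ the function $g$ is $C$-Lipschitz, and $g\ge\kappa c_2\ge1/P$. By Lemma \ref{wedge}, $\sqrt q$ varies by at most $2\varepsilon$ over distances $1/P_\varepsilon$. Since $c_2=g/q$ and $q\ge\kappa$, it follows that $\tilde c\le c_2\le2c_2(x_0)$ on $\Gamma\cap K_{R+2}$ within distance $1/P_\delta$ of $z_0$.

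Now $w_y$ is tame, and $(\alpha-\LL)w_y=H_{yy}$ is bounded. So $G=\tilde c-w_y$ satisfies (\ref{G}) with $R+1$ in place of $R$, $r=r_0$ and $L=P_\delta$. Lemma \ref{comp} and the bound $w\le P|z-z_0|_m$ give the second inequality whenever $|z-z_0|_m<r_0$. The third follows by integrating in $y$ from $a(x)$.
\end{proof}

This improves Lemma \ref{comp} by a factor $r$.

\begin{lemma}\label{comp2}
If $r\le1/P$, (\ref{G}) holds and $G(z_0,\xi_0)=0$, then $G_y(z_0,\xi_0)\le PLr$.
\end{lemma}

\begin{proof}
On $O_r$ we have $w\le\bar w:=Pr$. Proposition \ref{semi} and Corollary \ref{slope} with $\delta=1/2$ give $w_y\ge1/P$ there. Hence
\[
(\alpha-\LL)(2\bar ww-w^2)=2(\bar w-w)H_y+\alpha w^2+2\QQ(Dw,Dw)\ge2\kappa w_y^2\ge1/P .
\]
So the proof of Lemma \ref{comp} works with $2\bar ww-w^2$ in place of $w$. Differentiate the resulting bound along $(z_0+te,\xi_0)$ at $t=0$.
\end{proof}

\begin{proposition}\label{c11}
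$D^2a$ is tame.
\end{proposition}

\begin{proof}
Let $M(R)=1+\sup_{K_R}\|D^2a\|_m$. For each $N$ this is a bounded function of $R$, by periodicity.

\emph{Step 1.} Put $J=d-\ell+2S|z-z_0|_m^2$. Let $z\in K_{R+1}$, $p=Dd(z)-Dd(z_0)$ and $n=\|p\|_m$. Note that $p[e]=0$. The vector $v\in\RR^N$ with $v_i=(1+\lambda_i)^{2m}p[e_i]$ satisfies $|v|_m=n$ and $p[v]=n^2$. It also satisfies $|v|=\|p\|_{2m}\le C_2$, by Proposition \ref{lip} applied with $2m$.

Put $M'=M(R+2)+4S+C_2$. Then $z-v/M'\in K_{R+2}$. Apply (\ref{ball}) at this point with $z_1=z_0$, and expand $d-\ell$ around $z$. We obtain
\[
0\le J(z)-\frac{n^2}{M'}+\frac{(M(R+2)+4S)n^2}{2M'^2},\qquad\mbox{so}\qquad n^2\le2M'J(z).
\]

\emph{Step 2.} Let $\delta$ and $\tilde c$ be as in Corollary \ref{slope}, and let $r\le1/P_\delta$. Since $Dd(z)[\xi]=p[\xi_0]+Dd(z)[\xi-\xi_0]$, Step 1 and (\ref{hess}) give
\[
D^2u[\xi^2]\le C_3M'\tilde c\,J+P\rho^2\qquad\mbox{for }(z,\xi)\in\bar O_r,\ z\in\Gamma .
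\]
It is essential that $C_3\ge1$ can be taken independent of $R$ and $\delta$. This holds because $c_2(x)\le4\tilde c$ and $|\xi_0|_m\le C$.

\emph{Step 3.} Put
\[
\Phi=w-\tilde c\,\big(\ell-2S|z-z_0|_m^2\big)=w-\tilde c\,d+\tilde c\,J .
\]
On $\Gamma$ we have $\Phi=\tilde cJ$. In $O_r$ we have $(\alpha-\LL)\Phi\ge-P$, and $\Phi\ge-P_\delta r^2$ by Corollary \ref{slope}. Finally, $\Phi(z_0)=0$ and $\Phi_y(z_0)=\delta c_2(x_0)$.

It follows that $G=D^2u[\xi^2]-C_3M'\Phi$ vanishes at $(z_0,\xi_0)$ and satisfies (\ref{G}) with $L=P_\delta M'+P/r^2$. We apply Lemma \ref{comp2}, use (\ref{curv}), and divide by $c_2(x_0)\ge1/P$. The result is
\[
-D^2a(x_0)[\eta^2]\le C_3\delta M'+P_\delta M'r+P/r .
\]
Choose $\delta=1/(4C_3)$, and then choose $r$ of the form $1/P$ so small that $P_\delta r\le1/4$. Together with the upper bound in Proposition \ref{semi}, this gives
\begin{equation}\label{iter}
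M(R)\le\tfrac12M(R+2)+CR^p .
\end{equation}
Since $M$ is bounded for each $N$, iteration yields $M(R)\le C\sum_{i\ge0}2^{-i}(R+2i)^p\le P$.
\end{proof}

\subsection{Higher Regularities}

\begin{proposition}\label{high}
Let $3\le j\le k$. If the derivatives of $a$, $b$ and $V|_{\bar E}$ of order less than $j$ are tame, then so are those of order $j$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Write the equation for $u$ in the variables $(x,d)$, and differentiate it $i$ times in $d$ at $d=0$. With $c_0=c_1=0$, this gives
\begin{equation}\label{rec}
qc_{i+2}+2\QQ(Dd,Dc_{i+1})+(\LL d)c_{i+1}+(\LL-\alpha)c_i=(\partial_y^ig)(x,a(x)).
\end{equation}
By a monomial we mean an expression formed from the following factors by multiplication and by insertion into one another, with each index $l$ occurring twice and summed:
\begin{itemize}
\item $D^id$ for $i\ge1$, of weight $i-1$;
\item $D^i\nu$ for $i\ge0$, of weight $i+1$;
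\item $1/q$, $e$, $D^i\sigma_l$ and $(D^ig)(x,a(x))$ for $i\ge0$, of weight $0$.
\end{itemize}
The weight of a monomial is the sum of the weights of its factors. Differentiation raises it by at most $1$, and $\LL$ raises it by at most $2$. By (\ref{rec}) and induction, $c_i$ is a linear combination of monomials of weight at most $i-2$, and the form of this combination does not depend on $N$. By (\ref{nu}), a monomial is tame if the derivatives of $d$ in it are tame. Indeed, each occurrence of $\nu$ or $D\nu$ costs only one unit of $m$.

\emph{Step 2.} Let $B(x,\xi)=D^ju(x,a(x))[\xi^j]$. Taylor's formula in $d$ shows that $B$ is a linear combination of the terms
\[
D^{n_0}c_i[\xi^{n_0}]\prod_{s=1}^iD^{n_s}d[\xi^{n_s}],\qquad i\ge2,\quad n_1,\dots,n_i\ge1,\quad n_0+\dots+n_i=j .
\]
These have weight at most $j-2$, so they involve derivatives of $d$ of order at most $j-1$. Thus $D^jV$ is tame on $\partial E$, and by Lemma \ref{global} on $\bar E$.

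A monomial of $B$ that contains $D^{j-1}d$ has no other factor of positive weight. Since $i\ge2$, it then contains the factor $Dd[\xi]$. Therefore
\[
B=Dd[\xi]\,B_1+B_2 ,
\]
where $B_1$ is linear in $D^{j-1}d$ with coefficients of weight zero, and $B_2$ involves derivatives of $d$ of order at most $j-2$.

\emph{Step 3.} Now let $M(R)=1+\sup_{K_R}\|D^ja\|_m$ and $M'=M(R+1)$. Let $T$ be the first order Taylor polynomial of $B$ at $(x_0,\xi_0)$. Because $Dd(z_0)[\xi_0]=0$, its coefficients do not contain $D^jd$, and they are tame. We claim that
\begin{equation}\label{tay}
|B-T|\le PM'\rho^2\qquad\mbox{on }\bar O_r .
\end{equation}

First consider $B_2$. Its second derivatives in $(\xi,\xi)$ and in $(x,\xi)$ are tame. Its second derivative in $x$ at $\xi=\xi_0$ consists of monomials of weight at most $j$, with derivatives of $d$ of order at most $j$. If such a monomial contains $D^jd$, its other factors have total weight at most $1$. It therefore contains $D^jd$ only once, and it contains no $D\nu$. So all the vectors inserted in $D^jd$ are bounded by $P$ in $|\cdot|_m$, and the monomial is bounded by $PM'$. The other monomials are tame. This proves the estimate for $B_2$.

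In the same way, $|B_1(x,\xi)-B_1(x_0,\xi_0)|\le PM'\rho$. Also $|Dd[\xi]|\le P\rho$, and since $j\ge3$, $Dd[\xi]$ differs from its linearization by at most $PM'\rho^2$. This proves (\ref{tay}).

\emph{Step 4.} By (\ref{leib}) and (\ref{tay}), both functions $G=\pm(D^ju[\xi^j]-T)$ satisfy (\ref{G}) with $L=P(M'+r^{-2})$, and they vanish at $(z_0,\xi_0)$. Since $T$ does not depend on $y$, Lemma \ref{comp2} gives
\[
|D^jw(z_0)[\xi_0^j]|\le P(M'r+1/r).
\]
Differentiate $w(x_0+s\eta,a(x_0+s\eta))=0$ exactly $j$ times at $s=0$. Apart from $D^jw[\xi_0^j]$ and $c_2D^ja[\eta^j]$, the terms contain only derivatives of $w$ and $a$ of order less than $j$, which are tame. Hence $M(R)\le P(M(R+1)r+1/r)$. Choosing $r$ small of the form $1/P$ gives (\ref{iter}), and we conclude as before.
\end{proof}

We collect the results of this section.

\begin{theorem}\label{unif}
Let Assumption \ref{A} hold, and let $k\ge3$ and $\alpha>\alpha_k$. For every $m$ there are $C,p$, independent of the dimension $N$, such that
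\[
\|D^ja(x)\|_m+\|D^jb(x)\|_m+\|D^jV(x,y)\|_m\le C\jx^p,\qquad 0\le j\le k,\quad(x,y)\in\bar E .
\]
\end{theorem}

\section{The Infinite-dimensional Stochastic Singular Control Problem}\label{s4}

We return to the original data. The generator $\LL$ is given by (\ref{gen}) with $\nu=-\Lambda x+\mu$. The term $DF[\Lambda x]$ is defined whenever $\|DF\|_1<\infty$.

We say that $F\in C^{j,1}_{\rm pol}$ if $F$ is $j$ times Fr\'echet differentiable and the following holds for every $m$. On the ball of radius $R$, the $\|\cdot\|_m$-norms of $F,\dots,D^jF$, and their Lipschitz constants from $|\cdot|_m$ to $\|\cdot\|_m$, are bounded by a polynomial in $R$.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold, and let $k\ge3$ and $\alpha>\alpha_k$. There exist $a,b\in C^{k-1,1}_{\rm pol}(\HH)$ with $\inf(b-a)>0$, and $W\in C^{2,1}_{\rm pol}(\HH\times\RR)$, with the following properties. The function $V=W_y$ is Lipschitz, and with $U=h-(\alpha-\LL)W$,
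\begin{equation}\label{hjb}
\begin{array}{lll}
V=-f_1,&U=-\int_y^{a(x)}(H(x,s)+\alpha f_1)ds&\mbox{on }E_1=\{y\le a(x)\},\\[3pt]
-f_1<V<f_2,&U=0&\mbox{on }E=\{a(x)<y<b(x)\},\\[3pt]
V=f_2,&U=\int^y_{b(x)}(H(x,s)-\alpha f_2)ds&\mbox{on }E_2=\{y\ge b(x)\}.
\end{array}
\end{equation}
Moreover $H\le-\alpha f_1$ on $E_1$ and $H\ge\alpha f_2$ on $E_2$, so that $U>0$ outside $\bar E$. On $\bar E$, the functions $V$ and $W$ are $C^{k-1,1}_{\rm pol}$ in the variables $x$ and $(y-a)/(b-a)\in[0,1]$. If $\bar\mu$ and the $\bar\sigma_l$ are constant, these conclusions hold for all $k$ and every $\alpha>0$.
\end{theorem}

\begin{proof}
First consider the $N$th problem, and put
\[
W_0(x,y)=\int_{-\infty}^yu(x,s)ds-f_1y .
\]
The function $u$ is $C^1$, and it is smooth on each of $E_1,\bar E,E_2$. So $W_0$ is $C^2$, and it is smooth on each of these sets. The continuous function $h-(\alpha-\LL)W_0$ has $y$-derivative $H-(\alpha-\LL)V$ off $\partial E$. Since $W_0=-f_1y$ on $E_1$, its value on $\Gamma$ is
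\[
\phi(x)=h(x,a(x))+\alpha f_1a(x)-f_1\nu^y(x),
\]
where $\nu^y$ is the last component of $\nu$. Let $W_1(x)$ be the smooth periodic solution of $(\alpha-\LL)W_1=\phi$. Then $W=W_0+W_1$ satisfies (\ref{hjb}).

By Theorem \ref{unif}, $\phi$ and its derivatives up to order $k$ are tame. By Lemma \ref{global} and induction, so are those of $W_1$. Hence the derivatives of $W$ of orders $1,\dots,k$ are tame on each of $E_1,\bar E,E_2$. In particular $W$ is bounded in $C^{2,1}_{\rm pol}$, uniformly in $N$.

Extend $a^N,b^N,W^N$ to the whole space by composing with the projections. They are equibounded and equi-Lipschitz on balls of a separable space, so a subsequence converges pointwise to some $a,b,W$. Suppose that a pointwise convergent sequence is bounded in $C^{j,1}_{\rm pol}$. Its derivatives of order at most $j$ in fixed directions are uniformly approximated by difference quotients, so they converge as well. The bounds and Taylor's inequalities pass to the limit, which therefore lies in $C^{j,1}_{\rm pol}$. We apply this to $a^N,b^N,W^N$, and to $V^N,W^N$ on $\bar E^N$ in the stated variables. This gives the asserted regularity.

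For fixed $x$ and $N\ge|x|$, the map $\pi$ fixes the projection of $x$. So the drifts converge in $|\cdot|_1$, and the diffusion vectors converge in square sum. It follows that $\LL^NW^N\to\LL W$ pointwise. The identities in (\ref{hjb}), the inequalities for $H$ and the bounds of Proposition \ref{lip} pass to the limit. The strict inequalities for $V$ follow from its monotonicity and the lower bound for $w$ in Proposition \ref{semi}.
\end{proof}

Thus $W$ is a classical solution of
\[
\max\{(\alpha-\LL)W-h,\ -W_y-f_1,\ W_y-f_2\}=0 .
\]
It remains to identify $V$ and $W$.

\begin{theorem}\label{veri}
Under the hypotheses of Theorem \ref{main}, the following hold for every $z\in\HH\times\RR$.
\begin{enumerate}
\item $V(z)$ is the value of the game (\ref{game}), and the entrance times $\hat\tau_1,\hat\tau_2$ into $E_1,E_2$ form a saddle point.
\item $W(z)=\min_{\mathcal S}k_{\mathcal S}(z)$. The unique optimal policy moves $y$ at time zero to the nearest point of $[a(x),b(x)]$. It then reflects $Y$ continuously at $a(X_t)$ and $b(X_t)$.
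\end{enumerate}
\end{theorem}

\begin{proof}
The semigroup $e^{-t\Lambda}$ is contractive, and $\bar\mu,\bar\sigma$ are bounded. So $X$ has continuous paths in $\HH$, and all moments of $\sup_{s\le t}|X_s|$ grow at most polynomially in $t$; see \cite{DZ}. It\^o's formula holds for $F(Z_t)$ whenever $F\in C^{2,1}_{\rm pol}$. To see this, apply it to the finite-dimensional semimartingale $\Pi_nZ$ and let $n\to\infty$, using $|\Lambda x|_1\le|x|$ and the continuity of $DF$ in $\|\cdot\|_1$.

1. Apply the formula to $(W(\cdot+\varepsilon e)-W)/\varepsilon$ along the uncontrolled process, and let $\varepsilon\downarrow0$. Let $U_y$ denote the right derivative. Since $V$ is bounded and Lipschitz, and $H,U_y$ have linear growth, the process
\[
e^{-\alpha t}V(Z_t)+\int_0^te^{-\alpha s}(H-U_y)(Z_s)ds
\]
is a uniformly integrable martingale. By Theorem \ref{main}, $U_y\le0$ off $E_2$ and $U_y\ge0$ off $E_1$. Optional stopping and the bounds $-f_1\le V\le f_2$ give
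\[
J_z(\tau_1,\hat\tau_2)\le V(z)\le J_z(\hat\tau_1,\tau_2)
\]
for all stopping times $\tau_1,\tau_2$.

2. Let $\mathcal S$ be admissible with finite cost. We have $|W|\le C(\jx^p+|y|)$ and $e^{-\alpha t}A_t^{(i)}\le\int_{[0,t]}e^{-\alpha s}dA^{(i)}_s$. So $e^{-\alpha t}W(Z_t)$ is dominated by an integrable random variable and tends to zero. Write $A^{(i),c}$ for the continuous parts. It\^o's formula and localization give
\begin{align*}
k_{\mathcal S}(z)-W(z)={}&\EE\int_0^\infty e^{-\alpha t}\Big(U\,dt+(f_1+V)dA^{(1),c}_t+(f_2-V)dA^{(2),c}_t\Big)\\
&+\EE\sum_{t\ge0}e^{-\alpha t}\Big(f_1\Delta A_t^{(1)}+f_2\Delta A_t^{(2)}+\int_{Y_{t-}}^{Y_t}V(X_t,s)ds\Big).
\end{align*}
Every term is nonnegative. They all vanish exactly when the following three conditions hold. The process stays in $\bar E$ for $t\ge0$. Each $A^{(i),c}$ increases only on $E_i$. Every jump is either an upward move within $E_1$ or a downward move within $E_2$, made by one control alone.

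Since $Z_{t-}\in\bar E$ for $t>0$, such a jump can occur only at time zero. So equality holds precisely for the solution of the Skorokhod problem in the moving interval $[a(X_t),b(X_t)]$. The barriers are continuous and uniformly separated. Hence this solution exists, is unique and adapted, and is continuous after time zero \cite{BKR}.

It remains to check that it is admissible. Put $F=(y-a(x))(b(x)-y)\in C^{2,1}_{\rm pol}$. Then $F_y=b-a$ on the lower boundary, and $F_y=-(b-a)$ on the upper one. On $\bar E$, both $F$ and $\LL F$ are bounded by a polynomial in $|x|$. It\^o's formula for $e^{-\alpha t}F(Z_t)$ and the bound $\inf(b-a)>0$ give $\EE\int e^{-\alpha t}d(A^{(1)}+A^{(2)})<\infty$.
\end{proof}

\section*{Concluding Remarks}

Under Assumption \ref{A} and the condition $\alpha>\alpha_k$, the regularity of the free boundaries that \cite{Y} takes as a hypothesis can be proved to order $C^{k-1,1}$, even with infinitely many factors. The condition on $\alpha$ enters only through the linear estimate in Lemma \ref{global}; the free boundary imposes no further restriction.

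When $\Lambda$ is unbounded, Assumption \ref{A} requires the data to depend on the field through smooth observables. Pointwise nonlinearities, such as those of reaction--diffusion equations, are not covered. We have also not treated a finite horizon or several directions of control.

\section*{Appendix}

We give two examples with $\HH=\RR$, $\Lambda=0$, $\mu^y=\sigma_l^y=0$ and $h=H^2/2$.

\medskip
\emph{The threshold $k\omega$ is sharp for additive noise and $k\ge4$.} Let $\bar\sigma=0$ and $\bar\mu=\omega\tanh x$, so that $\alpha_k=k\omega$ and $\sinh X_t=e^{\omega t}\sinh x$. Take $\varsigma=\sqrt2$, $f_1=f_2=f$ and $H=y+\varphi(x)$. Here $\varphi$ is smooth with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Suppose that $3\omega<\alpha<k\omega$, so that Theorems \ref{main} and \ref{veri} apply with $3$ in place of $k$. We show that $a$ is not $C^{k-1,1}$ near zero when $f$ is large.

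For $x\le0$ the game does not depend on $x$. There $V=V_0(y)$ and $a=-L$, with $L\ge\alpha f$. For every $x$ we have $V\ge V_0$, and $b>0$ if $\alpha f>1$. So the strip $-L<y<0$ lies in $E$, and in it $(\alpha-\LL)(V-V_0)=\varphi$.

The process $Y$ stays in $(-L,0)$ up to time $t$ with probability at least $e^{-\pi^2t/L^2}\sin(\pi(y+L)/L)$. Put $\gamma=(\alpha+\pi^2/L^2)/\omega$, which is less than $k$ for large $f$. For $0<x<1$ and small $s>0$ we obtain
\[
x^\gamma s/C\le(V-V_0)(x,-L+s)\le V(x,-L+s)+f\le C\big(s+a(0)-a(x)\big)^2 .
\]
Taking $s$ to be a small multiple of $x^\gamma$ gives $a(0)-a(x)\ge x^\gamma/C$. But a $C^{k-1,1}$ function that is constant for $x\le0$ satisfies $a(0)-a(x)=O(x^k)$.

\medskip
\emph{The condition $\varsigma>0$ cannot be omitted.} Let $X=x+\sqrt2B^1$, $\varsigma=0$, $\alpha=1$, $f_1=f_2=2$ and $H=y-\cos x$. Then all $\alpha_k$ vanish, and $y$ is a parameter in the game. For $0\le x<\pi$ put
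\[
n(x)=\frac1{\sinh(\pi-x)}\int_x^\pi\cos s\,\cosh(\pi-s)ds .
\]
Then $n'(x)=(n(x)-\cos x)\coth(\pi-x)<0$. Given $x_0\in(0,\pi)$, solve $u''-u=\cos x-n(x_0)$ with $u(x_0)=u'(x_0)=0$.

The Wronskian $u'\cosh(\pi-x)+u\sinh(\pi-x)$ has derivative $(\cos x-n(x_0))\cosh(\pi-x)$. So it is positive on $(x_0,\pi)$ and zero at $\pi$. Hence $u>0$ on $(x_0,\pi]$ and $u'(\pi)=0$, and $u\le2$ by the maximum principle. Extend $u$ by zero on $[0,x_0]$, and then evenly and $2\pi$-periodically.

The function $u-2$ solves the variational inequality of the one-dimensional game at the level $y=n(x_0)-2$, so it is the value of that game. Thus $a(x)=n(|x|)-2$ for $0<|x|<\pi$. Since $n'(0)<0$, the free boundary is not differentiable at zero.

\end{document}
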